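\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\newcommand{\ur}{u^{\sf r}}
\newcommand{\ulex}{u^{\sf lex}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\asinh}{arsinh}
\renewcommand{\labelitemi}{{\tiny$\blacksquare$}}

\title{Mirror Descent Maximizes Generalized Margin\\
without Homogeneity or Small Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When many classifiers fit the training data, the optimizer decides which one is learned. On linearly separable data, mirror descent with a homogeneous potential and a small step size is known to converge in direction to the limit of the regularization path, if that limit exists. We prove this for every \emph{round} potential, meaning one whose rescaled sublevel sets approach the unit ball of a strictly convex norm. The theorem covers general convex decreasing losses, mini-batches and momentum, and it allows every constant step size when the loss is Lipschitz. Roundness is the right hypothesis in two senses. An even potential is round exactly when its implicit bias exists and depends continuously on the data. Moreover, for each norm that is not strictly convex, some potential with that limiting shape violates the conclusion. This also shows that a published theorem on mirror flow needs a further assumption. Finally, for sums of coordinate powers with unequal exponents, whose limiting shape is degenerate, we prove convergence to a lexicographic maximum-margin classifier.
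\end{abstract}

\section{Introduction}

An overparameterized model can usually fit its training set in many ways, and these fits need not predict equally well. To understand what such a model learns, one has to identify the solution that the training algorithm prefers, which is called its \emph{implicit bias}. Mirror descent is a natural algorithm to study, because its potential function gives direct control over this preference.

In linear regression the answer is known for general potentials: the iterates approach the Bregman projection of the initial point onto the set of interpolators \citep{gunasekar,azizan}. In separable classification the iterates escape to infinity, and one asks for their direction. Gradient descent finds the Euclidean max-margin direction for exponentially tailed losses \citep{soudry}, and it shares its limit with the regularization path for general losses \citep{ji}. \citet{sun22} obtained corresponding results for the potential $\frac1p\norm{\cdot}_p^p$ and asked about other potentials. \citet{sun23} then treated homogeneous ones.

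For non-homogeneous potentials, the closest work is that of \citet{pesme}. They introduced the limiting shape of the sublevel sets and stated that, in continuous time and for exponential tails, this shape determines the bias whenever it is non-degenerate and its max-margin problem has one solution. In this paper we show that \textbf{the limiting shape has this property exactly when it is strictly convex}. In that case the conclusion holds for much more general losses and algorithms. Table~\ref{tab} compares the settings.

\begin{table}[t]
\centering\small
\caption{\textbf{Settings of results on directional convergence for separable data.}}\label{tab}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|l|l|}
\hline
 & Potential & Loss & Dynamics\\ \hline\hline
\citet{sun22} & $\frac1p\norm{\cdot}_p^p$ & general & small steps\\
\citet{sun23} & homogeneous & general & small steps\\
\citet{pesme} & non-degenerate shape & exp.\ tail & flow (see Theorem~\ref{thm:counter})\\
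\citet{yang} & homogeneous & exp.\ tail & normalized, momentum\\ \hline
\textbf{Theorem~\ref{thm:main}} & round & general & large steps, batches, momentum\\
\textbf{Theorem~\ref{thm:lex}} & unequal powers & logistic & any constant step\\ \hline
\end{tabular}
\end{table}

\paragraph{Our contributions.}
\begin{itemize}
\item We extend the main theorems of \citet{sun22,sun23} to all round potentials, to step sizes under which the loss need not decrease, and to stochastic and momentum updates (Theorem~\ref{thm:main}). For homogeneous potentials we also prove the converse (Proposition~\ref{prop:converse}).
\item We show that the theorem extends to no other limiting norm (Theorem~\ref{thm:counter}), and that roundness characterizes the even potentials with a continuous implicit bias (Theorem~\ref{thm:char}).
\item We identify the limit when different coordinates carry different powers (Theorem~\ref{thm:lex}). This family contains the example of a degenerate shape that \citet{pesme} left untreated.
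\end{itemize}

\paragraph{Additional related work.}
In the Euclidean geometry, \citet{wu} analyze logistic regression with any constant step size, and \citet{nacson} analyze stochastic updates with a small one. \citet{wang} and \citet{yang} prove polynomial margin rates for variants of mirror descent with homogeneous potentials. Our results are asymptotic and do not improve these rates. \citet{jacobs} study mirror flow with the exponential loss on homogeneous networks, under asymptotic homogeneity and a Hessian inequality for the potential. They also formulate a margin problem for networks whose layers have different potentials.

\section{Background and Problem Setting}\label{sec:background}

Let $(x_i,y_i)\in\R^d\times\{\pm1\}$, $i\in[n]$, be the data, with $d\ge2$, and put $z_i=y_ix_i$. We minimize
\[L(w)=\frac1n\sum_{i=1}^n\ell(\inp{z_i}{w}),\]
where $\ell$ is convex and differentiable, $\ell'<0$ and $\inf\ell=0$. The logistic loss is $\ell(s)=\log(1+e^{-s})$. The data are separable, and we fix $w^*$ with $\inp{z_i}{w^*}\ge1$ for all $i$. In particular $\nabla L$ never vanishes. We write $|\cdot|$ for the Euclidean norm and $C$ for constants that do not depend on time.

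\paragraph{Preliminaries on mirror descent.}
A \emph{potential} is a differentiable, strictly convex $\psi:\R^d\to\R$ with $\psi(w)/|w|\to\infty$ as $|w|\to\infty$. Its conjugate $\psi^*$ is again a potential, and $\nabla\psi$ is a homeomorphism of $\R^d$ with inverse $\nabla\psi^*$ \citep[Section 26]{rockafellar}. The Bregman divergence is $D_\psi(y,w)=\psi(y)-\psi(w)-\inp{\nabla\psi(w)}{y-w}$.

With $\theta_t=\nabla\psi(w_t)$, an arbitrary $w_0$ and $\theta_{-1}=\theta_0$, we consider
\begin{equation}\tag{\sf MD}\label{md}
\theta_{t+1}=\theta_t-\eta_t\nabla L_{B_t}(w_t)+\beta(\theta_t-\theta_{t-1}),\qquad 0\le\beta<1.
\end{equation}
Here $B_t$ is a uniformly random subset of $[n]$ of a fixed size, independent of the past, and $L_{B_t}$ is the average loss over $B_t$. The step size $\eta_t>0$ may depend on the past. \emph{Plain} mirror descent has $B_t=[n]$, $\beta=0$ and $\eta_t=\eta$. \emph{Mirror flow} is $\dot\theta_t=-\nabla L(w_t)$.

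\begin{definition}
A run of \eqref{md} is \textbf{admissible} if $\sum_t\eta_t=\infty$ and $\eta_t|\nabla L(w_t)|$ is bounded by a deterministic constant.
\end{definition}

\begin{remark}
For a Lipschitz loss, such as the logistic loss, every constant step size is admissible, and so is $\eta_t=\eta/|\nabla L(w_t)|$. For any loss, plain mirror descent is admissible whenever $L(w_t)$ stays bounded, because the $\inp{z_i}{w_t}$ are then bounded below. This includes the small steps of \citet{sun22,sun23}, under which the loss decreases.
\end{remark}

\paragraph{Preliminaries on limiting directions.}
The following restates, for symmetric shapes, the non-degenerate horizon function of \citet{pesme}.

\begin{definition}\label{def:horizon}
A norm $\norm{\cdot}$ is a \textbf{horizon norm} of $\psi$ if for each $\eps>0$ there is $R$ such that
\[\norm{w'}\ge\max\{R,(1+\eps)\norm{w}\}\quad\Longrightarrow\quad\psi(w')>\psi(w).\]
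We call $\psi$ \textbf{round} if it has a strictly convex horizon norm, that is, one whose unit sphere contains no segment.
\end{definition}

Thus the norms of two points on the same high level set have ratio close to $1$, and the rescaled sublevel sets converge to the unit ball. A potential with $\psi(cw)=|c|^p\psi(w)$ is round, with horizon norm $\psi^{1/p}$. Section~\ref{sec:examples} gives other examples.

\begin{definition}
Let $\psi$ have horizon norm $\norm{\cdot}$. The \textbf{regularization path} is $\bar w(c)=\argmin_{\psi(w)\le c}L(w)$. The \textbf{regularized direction} is $\ur=\lim_{c\to\infty}\bar w(c)/\norm{\bar w(c)}$, when this limit exists. A \textbf{max-margin direction} is a maximizer of $\gamma(w)=\min_i\inp{z_i}{w}$ over $\norm{w}\le1$.
\end{definition}

Since $\nabla L\neq0$, the point $\bar w(c)$ lies on $\{\psi=c\}$, and it is unique by strict convexity. The result we improve is the following.

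\begin{theorem}[\citealp{sun22,sun23}]\label{thm:old}
Let $\psi=\frac1p\norm{\cdot}_p^p$ with $p>1$, or let $\psi$ be a twice differentiable, absolutely homogeneous potential. If $\ur$ exists and $\eta$ is small enough, then plain mirror descent satisfies $w_t/\norm{w_t}\to\ur$.
\end{theorem}

\section{Mirror Descent beyond Homogeneous Potentials}

\subsection{Main theoretical results}\label{sec:main}

The proof of Theorem~\ref{thm:old} depends on two properties that we no longer have.
\begin{itemize}
\item It rescales a Bregman divergence, which needs homogeneity. We track the dual norm $\norm{\cdot}_*$ of the accumulated gradient instead.
\item It controls each step by a descent inequality, which needs small steps. We use the fact that all gradients lie in one pointed cone, so an error that is small relative to each step stays small relative to their sum.
\end{itemize}

We first express the horizon norm through the mirror map. The ``only if'' part below is a form of an observation of \citet{pesme}.

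\begin{lemma}\label{lem:align}
A norm $\norm{\cdot}$ is a horizon norm of $\psi$ if and only if
\begin{equation}\label{eq:align}
\lim_{|w|\to\infty}\frac{\inp{\nabla\psi(w)}{w}}{\norm{\nabla\psi(w)}_*\norm{w}}=1 .
\end{equation}
Hence $\norm{\cdot}$ is a horizon norm of $\psi$ if and only if $\norm{\cdot}_*$ is one of $\psi^*$.
\end{lemma}

Next, far from the origin, $\ur$ is nearly as good a descent direction as $w/\norm{w}$. This comparison is due to \citet{ji} for gradient descent; see also \citet[Lemma 11 and Corollary 12]{sun22}.

\begin{lemma}\label{lem:compare}
If $\ur$ exists, then $\inp{-\nabla L(w)}{w/\norm{w}-\ur}\le o(|\nabla L(w)|)$ as $|w|\to\infty$.
\end{lemma}

The algorithm enters only through the quantities
\[g_t=-\eta_t\nabla L(w_t),\qquad G_t=\sum_{s<t}g_s,\qquad S_t=\sum_{s<t}|g_s|.\]
We have $g_t=\sum_ia_{t,i}z_i$ with $a_{t,i}=\frac{\eta_t}{n}|\ell'(\inp{z_i}{w_t})|$. As in the analysis of the perceptron \citep{novikoff},
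\begin{equation}\label{eq:cone}
|g_t|\le C\sum_ia_{t,i}\le C\inp{g_t}{w^*},\qquad\text{and so}\qquad |G_t|\le S_t\le C|G_t|.
\end{equation}

\begin{lemma}\label{lem:dual}
In an admissible run, almost surely $S_t\to\infty$ and $(1-\beta)\theta_t=G_t+o(S_t)$. In particular $|w_t|\to\infty$.
\end{lemma}

These lemmas are proved in Appendix~\ref{app:main}. Together they give our main result.

\begin{theorem}\label{thm:main}
Let $\psi$ be round and suppose that $\ur$ exists. Then every admissible run of \eqref{md} satisfies, almost surely,
\[\lim_{t\to\infty}\frac{w_t}{\norm{w_t}}=\ur .\]
\end{theorem}

\begin{proof}
For $\theta\ne0$, let $J(\theta)$ be the maximizer of $\inp{\theta}{\cdot}$ over the unit ball, which is unique by strict convexity. Uniqueness and compactness give, for any sequences $q_t\ne0$ and $\norm{v_t}\le1$,
\begin{equation}\label{eq:J}
\inp{q_t}{v_t}/\norm{q_t}_*\to1\quad\Longrightarrow\quad v_t-J(q_t)\to0 .
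\end{equation}
Put $v_t=w_t/\norm{w_t}$. Since $g_t$ is bounded, Lemma~\ref{lem:dual} and \eqref{eq:cone} give $(1-\beta)\theta_t=G_{t+1}+o(|G_{t+1}|)$. By \eqref{eq:align} and \eqref{eq:J}, therefore, $v_t-J(G_{t+1})\to0$. Using this and then Lemma~\ref{lem:compare},
\[\norm{G_{t+1}}_*-\norm{G_t}_*\le\inp{g_t}{J(G_{t+1})}=\inp{g_t}{v_t}+o(|g_t|)\le\inp{g_t}{\ur}+o(|g_t|).\]
Summing gives $\norm{G_T}_*\le\inp{G_T}{\ur}+o(S_T)$. By \eqref{eq:cone}, $\inp{G_T}{\ur}/\norm{G_T}_*\to1$. Now \eqref{eq:J} gives $J(G_T)\to\ur$, and hence $v_t\to\ur$.
\end{proof}

The same proof applies to mirror flow, with $g_t=-\nabla L(w_t)$, integrals in place of sums, and $\frac{d}{dt}\norm{G_t}_*=\inp{g_t}{J(G_t)}$.

The existence of $\ur$ is automatic for all losses with a regular tail. The next statement adapts arguments of \citet{rosset} and \citet{ji} to horizon norms.

\begin{prop}\label{prop:exist}
Let $\psi$ have horizon norm $\norm{\cdot}$. Suppose that for some $a\in(0,\infty]$ and all $c>1$ we have $\ell(cs)/\ell(s)\to c^{-a}$ as $s\to\infty$. Let $u$ be a cluster point of the normalized regularization path. If $a=\infty$, then $u$ is a max-margin direction. If $a<\infty$, then $u$ minimizes $\sum_i\inp{z_i}{v}^{-a}$ over $\{\norm{v}\le1,\ \gamma(v)>0\}$. When the relevant problem has one solution, as it does for round $\psi$, the direction $\ur$ exists.
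\end{prop}

The logistic loss has $a=\infty$. So for this loss and any round potential, \eqref{md} converges to the max-margin direction for every constant step size, batch size, momentum parameter and initialization.

For general losses $\ur$ may fail to exist \citep{ji}. The following converse, which \citet{ji} proved for gradient descent with small steps, shows that the hypothesis cannot be weakened for homogeneous potentials.

\begin{prop}\label{prop:converse}
Let the potential be $\frac1p\norm{\cdot}^p$ for some norm and some $p>1$. If an admissible run converges in direction with positive probability, then $\ur$ exists.
\end{prop}

\subsection{Necessity of roundness}\label{sec:sharp}

One might hope to replace strict convexity of the norm by uniqueness of the max-margin direction. This fails for every norm not covered by Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:counter}
Let $\norm{\cdot}$ be a norm that is not strictly convex, and use the logistic loss. There are a $C^\infty$ potential with positive definite Hessian and horizon norm $\norm{\cdot}$, and a separable dataset with a unique max-margin direction $u=\ur$, for which the following holds. Started from $w_0=0$, neither mirror flow nor plain mirror descent, with any step size, converges in direction to $u$.
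\end{theorem}

\begin{remark}\label{rem:pesme}
The main theorem of \citet{pesme} asserts that mirror flow converges to $u$ in this situation. Their remaining assumptions are that $\psi$, $|\nabla\psi|$ and each $D_\psi(y,\cdot)$ are coercive. These hold for all our potentials, the last because $D_\psi(y,w)=\psi(y)+\psi^*(\theta)-\inp{\theta}{y}$ with $\theta=\nabla\psi(w)$. So that theorem is not valid as stated. Our counterexamples are oscillating potentials, and they do not contradict its conclusion for the specific potentials discussed in that paper, such as the hyperbolic entropy.
\end{remark}

Roundness can also be recognized from the behavior of the algorithm, without assuming that a horizon norm exists.

\begin{theorem}\label{thm:char}
For an even potential $\psi$ and the logistic loss, the following are equivalent.
\begin{enumerate}
\item[(a)] $\psi$ is round.
\item[(b)] For each $n$ there is a continuous map $U_n$ on separable datasets such that every admissible run satisfies $w_t/|w_t|\to U_n(z_1,\dots,z_n)$ almost surely.
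\item[(c)] Statement (b) holds for $n=1$ and the runs with $\beta=0$ and $w_0=0$.
\end{enumerate}
\end{theorem}

Both theorems are proved in Appendix~\ref{app:sharp}.

\subsection{Unequal powers}\label{sec:lex}

The appeal of $\frac1p\norm{\cdot}_p^p$ is that its update acts on each coordinate separately. This remains true if the exponent varies with the coordinate. Split the coordinates into blocks $w^{(1)},\dots,w^{(m)}$ and let
\begin{equation}\label{eq:mixed}
\psi=\sum_{k=1}^m\psi_k,\qquad \psi_k(w)=\frac1{p_k}\norm{w^{(k)}}_{p_k}^{p_k},\qquad p_1>\dots>p_m>1 .
\end{equation}
For $m\ge2$ the rescaled sublevel sets collapse onto the last block, so there is no horizon norm. To describe the limit, define
\[P_1=\{w:\gamma(w)\ge1\},\qquad P_{k+1}=\argmin_{w\in P_k}\psi_k(w).\]
The projection of a polyhedron onto block $k$ is closed and convex, so $\psi_k$ has exactly one minimizer on it. By induction, $P_{k+1}$ is the nonempty polyhedron obtained from $P_k$ by fixing block $k$ at that value. Hence $P_{m+1}$ is a single point $\ulex$, the \emph{lexicographic max-margin classifier}.

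\begin{theorem}\label{thm:lex}
For the potential \eqref{eq:mixed}, the logistic loss, any $\eta>0$ and any $w_0$, plain mirror descent satisfies
\[\lim_{t\to\infty}\frac{w_t}{\log t}=\ulex .\]
\end{theorem}

For $m=1$ this gives $\norm{w_t}_p\sim\hat\gamma_p^{-1}\log t$, where $\hat\gamma_p$ is the maximum $\ell_p$ margin. For comparison, \citet[Lemma 16]{sun22} prove the upper bound $\frac{p}{p-1}\hat\gamma_p^{-1}\log t$ for the exponential loss and small steps.

The difficulty for $m\ge2$ is that block $k$ of $\theta_t$ has scale $(\log t)^{p_k-1}$, so an error that is negligible for one block can swamp the next. In Appendix~\ref{app:lex} we treat the blocks in order and project onto the affine hull of $P_k$. The data points that are tight on all of $P_k$ then drop out exactly.

\section{Examples}\label{sec:examples}

\paragraph{Round potentials.}
For $p>1$ and $\lambda>0$, the coordinate-wise potentials $\sum_j|w[j]|^p\log(e+|w[j]|)$ and $\norm{w}_p^p+\lambda\norm{w}_2^2$ are round, with horizon norms $\ell_p$ and $\ell_{\max\{p,2\}}$. The potentials $\exp(\norm{w}_p^p)$ and $\norm{w}_p\log(1+\norm{w}_p)$ are round as well, so growth may be very fast or nearly linear.

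\paragraph{An explicit potential with no limiting direction.}
In $\R^2$, let $\psi(w)=\varphi_1(w[1])+\varphi_2(w[2])$, where $\varphi_j(0)=0$ and
\[\varphi_1'(x)=\asinh x,\qquad\varphi_2'(x)=\asinh x+\tfrac12\sin(\asinh x).\]
This potential is even and analytic, with positive definite Hessian. Since $\psi(w)\sim\norm{w}_1\log\norm{w}_1$, its horizon norm is $\ell_1$. Take $z_1=(5,4)$, $z_2=(4,5)$ and the logistic loss. The only max-margin direction is $(\frac12,\frac12)$, and it equals $\ur$ by Proposition~\ref{prop:exist}.

Under plain mirror descent or mirror flow, both coordinates tend to $+\infty$, so $\nabla L(w_t)\to0$. Over any time interval the increment $\Delta\theta$ is a nonnegative combination of $z_1$ and $z_2$. Hence
\begin{equation}\label{eq:narrow}
|\Delta\theta[2]-\Delta\theta[1]|\le\tfrac14\Delta\theta[1].
\end{equation}
If $w_t[2]/w_t[1]\to\rho\in(0,\infty)$, then
\[\theta_t[2]-\theta_t[1]=\log\rho+\tfrac12\sin(\theta_t[1]+\log\rho)+o(1).\]
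Between a trough and the next peak of the sine, this changes by $1+o(1)$ while $\theta_t[1]$ grows by $\pi+o(1)$. That contradicts \eqref{eq:narrow}. If $w_t[2]/w_t[1]\to0$, then $\inp{z_1-z_2}{w_t}\to\infty$, so $-\nabla L(w_t)$ aligns with $z_2$. Then $\theta_t[2]/\theta_t[1]\to5/4$, which forces $w_t[2]/w_t[1]\to\infty$, a contradiction. The limit $\infty$ is excluded in the same way. Thus $w_t/|w_t|$ does not converge at all.

\paragraph{A degenerate shape.}
For $\psi(w)=\frac12w[1]^2+\frac14w[2]^4$, the limiting shape is a segment of the first axis. With the single point $z_1=(1,1)$, Theorem~\ref{thm:lex} gives $w_t/\log t\to(1,0)$. With $z_1=(1,2)$ and $z_2=(-1,1)$, it gives $w_t/\log t\to(-\frac13,\frac23)$, which is not in the span of the limiting shape.

\section{Conclusion and Future Work}

For mirror descent to follow the regularized direction on separable data, a strictly convex limiting shape suffices, and no other limiting norm gives this guarantee. Unequal powers lead instead to a lexicographic margin problem. Several questions remain.
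\begin{itemize}
\item For the horizon norms $\ell_1$ and $\ell_\infty$, which extra regularity restores convergence? Definability in an o-minimal structure would exclude our counterexamples.
\item Does Theorem~\ref{thm:lex} have an analogue for general losses and stochastic updates?
\item What rates follow from a quantitative version of \eqref{eq:align}?
\end{itemize}

\appendix

\section{Proofs for Section~\ref{sec:main}}\label{app:main}

\subsection{Gauges of sublevel sets}\label{app:gauge}

For a potential $f$ and $c>f(0)$, let $N_c$ be the Minkowski gauge of $\{f\le c\}$, scaled to have maximum $1$ on the Euclidean unit sphere. It is convex, positively homogeneous and $1$-Lipschitz. We use three facts.
\begin{enumerate}
\item[(G1)] For $x\ne0$, the gradient $\nabla N_c(x)$ exists and is a positive multiple of $\nabla f(x_c)$, where $x_c$ is the point of $\{f=c\}$ on the ray through $x$. Indeed $\nabla f(x_c)$ spans the normal cone at $x_c$. Also $|x_c|\to\infty$ as $c\to\infty$.
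\item[(G2)] By Arzel\`a--Ascoli, each sequence $c\to\infty$ has a subsequence on which $N_c$ converges locally uniformly to some $M\not\equiv0$. Along it, all cluster points of $\nabla N_c(x)$ are subgradients of $M$ at $x$.
\item[(G3)] If every such $M$ is a multiple of one norm $\norm{\cdot}$, then this is a horizon norm of $f$. Indeed the scaling fixes the multiple, so $N_c$ converges. If $w'$ is large, $\norm{w'}\ge(1+\eps)\norm{w}$ and $c=f(w')$, then $N_c(w)<N_c(w')$, which means $f(w)<c$.
\end{enumerate}

\subsection{Proof of Lemma~\ref{lem:align}}

Let $\norm{\cdot}$ be a horizon norm. For large $w$, every $y$ with $\norm{y}\le\norm{w}/(1+\eps)$ has $\psi(y)<\psi(w)$, so $\inp{\nabla\psi(w)}{y}\le\inp{\nabla\psi(w)}{w}$. Maximizing over $y$ shows that the ratio in \eqref{eq:align} is at least $1/(1+\eps)$. It is always at most $1$.

Conversely, assume \eqref{eq:align}. Write $N=\norm{\cdot}$ and let $M$ be as in (G2) for $f=\psi$. At almost every $x$ both $M$ and $N$ are differentiable. There, (G1), (G2) and \eqref{eq:align} give
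\[M(x)=\inp{\nabla M(x)}{x}=\norm{\nabla M(x)}_*N(x).\]
Since $\nabla N(x)$ is the only dual unit vector norming $x$, we get $\nabla M(x)=\frac{M(x)}{N(x)}\nabla N(x)$. Thus the locally Lipschitz function $M/N$ has zero gradient almost everywhere on the connected set $\R^d\setminus\{0\}$. It is constant, and (G3) applies.

The last claim follows by substituting $w=\nabla\psi^*(\theta)$ in \eqref{eq:align}, since $|w|\to\infty$ exactly when $|\theta|\to\infty$. \qed

\subsection{Proof of Lemma~\ref{lem:compare}}

Let $\bar w=\bar w(\psi(w))$. It lies on the level set of $w$, so $\norm{\bar w}/\norm{w}\to1$ and $\bar w=\norm{w}(\ur+o(1))$. Fix $\eps>0$ and put $y=\norm{w}(\ur+\eps w^*)$. For large $w$ we have $\inp{z_i}{y}\ge\inp{z_i}{\bar w}$ for all $i$, so $L(y)\le L(\bar w)\le L(w)$. By convexity $\inp{-\nabla L(w)}{w-y}\le0$. Dividing by $\norm{w}$ bounds the quantity in the lemma by $\eps|w^*||\nabla L(w)|$. \qed

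\subsection{Proof of Lemma~\ref{lem:dual}}

Let $\tilde g_t=-\eta_t\nabla L_{B_t}(w_t)$. Its conditional mean given the past is $g_t$, and $|\tilde g_t|\le C\sum_ia_{t,i}\le C|g_t|\le C$ by \eqref{eq:cone} and admissibility. As $\beta<1$, the increments $\theta_{t+1}-\theta_t$ are bounded. Summing \eqref{md} gives
\begin{equation}\label{eq:sum}
(1-\beta)(\theta_T-\theta_0)=\sum_{t<T}\tilde g_t-\beta(\theta_T-\theta_{T-1})=\sum_{t<T}\tilde g_t+O(1).
\end{equation}
If $S_t$ were bounded, then $\theta_t$ and $w_t$ would be bounded, and $|\nabla L(w_t)|$ would be bounded away from zero. This would give $\sum_t\eta_t<\infty$. Hence $S_t\to\infty$.

The number $S_{t+1}$ is known before $B_t$ is drawn. So the partial sums of $\sum_t(\tilde g_t-g_t)/(1+S_{t+1})$ form a martingale. It is bounded in $L^2$, because
\[\sum_t\frac{|g_t|^2}{(1+S_{t+1})^2}\le C\sum_t\frac{S_{t+1}-S_t}{(1+S_{t+1})^2}\le C\int_0^\infty\frac{ds}{(1+s)^2}.\]
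It therefore converges almost surely, and Kronecker's lemma gives $\sum_{t<T}(\tilde g_t-g_t)=o(S_T)$. Insert this in \eqref{eq:sum}. \qed

\subsection{Proof of Proposition~\ref{prop:exist}}

Put $B=\norm{\bar w(c)}$ and pass to a sequence with $\bar w(c)/B\to u$. Take any $y$ with $\norm{y}<1$ and $\gamma(y)>0$, and any numbers $b_i>\max\{0,\inp{z_i}{u}\}$. Eventually $\psi(By)<c$ by Definition~\ref{def:horizon}, and then
\[\sum_i\ell(Bb_i)\le nL(\bar w(c))\le\sum_i\ell(B\inp{z_i}{y}).\]
If $a=\infty$, this forces $\min_ib_i\ge\gamma(y)$, and so $\gamma(u)\ge\gamma(y)$. If $a<\infty$, the assumed limit holds for all positive ratios, and dividing by $\ell(B)$ gives $\sum_ib_i^{-a}\le\sum_i\inp{z_i}{y}^{-a}$. Decreasing the $b_i$ shows that $\gamma(u)>0$ and that $u$ is at least as good as $y$. In both cases continuity extends the comparison to $\norm{y}=1$.

For a strictly convex norm, the midpoint of two distinct solutions would be a solution of norm less than $1$. Scaling it up would improve it, so the solution is unique. \qed

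\subsection{Proof of Proposition~\ref{prop:converse}}

As in \citet{ji}, we compare $\bar w(c)$ with the iterates of slightly smaller norm. Fix a trajectory on which Lemma~\ref{lem:dual} holds and $w_t/\norm{w_t}\to u$. Put $q=\nabla\psi(u)$, so that $\norm{q}_*=\inp{q}{u}=1$. Homogeneity gives $G_t=(1-\beta)\norm{w_t}^{p-1}(q+o(1))$, and \eqref{eq:cone} gives $\inp{q}{w^*}>0$. Define
\[b_t=\inp{G_t}{w^*}/\inp{q}{w^*},\qquad r_t=(b_t/(1-\beta))^{1/(p-1)}.\]
Then $b_t$ increases to infinity with bounded increments, and
\[G_t=b_t(q+o(1)),\qquad w_t=r_t(u+o(1)),\qquad|g_t|\le C(b_{t+1}-b_t).\]

Fix $\delta\in(0,\frac14)$ and let $B=\norm{\bar w(c)}$ be large. Let $s$ and $T$ be the first times at which $r_t\ge(1-2\delta)B$ and $r_t\ge(1-\delta)B$. For $s\le t<T$ we have $\norm{w_t}\le B$ and $\norm{w_t/B-u}\le3\delta$. The first bound gives $L(\bar w(c))\le L(w_t)$, so $\inp{g_t}{\bar w(c)-w_t}\ge0$. Summing and using the second bound,
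\[\inp{G_T-G_s}{\bar w(c)/B-u}\ge-C\delta(b_T-b_s),\]
with $C$ independent of $\delta$. As $c\to\infty$, the ratio $b_s/b_T$ has a limit smaller than $1$, so $(G_T-G_s)/(b_T-b_s)\to q$. Thus $\liminf\inp{q}{\bar w(c)/B}\ge1-C\delta$. Let $\delta\to0$ and apply \eqref{eq:J} to get $\bar w(c)/B\to J(q)=u$. \qed

\section{Proofs for Section~\ref{sec:sharp}}\label{app:sharp}

\subsection{Proof of Theorem~\ref{thm:counter}}

\paragraph{The data.}
There is $q$ with $\norm{q}_*=1$ whose face $F=\{v:\norm{v}\le1,\ \inp{q}{v}=1\}$ has more than one point. Choose $u$ in the relative interior of $F$, and let $W=\operatorname{span}F\cap u^\perp\ne\{0\}$. A nonzero $\xi\in W$ vanishes at $u$ but not on all of $F$, so it takes a positive value on $F$. By compactness there is $\kappa>0$ with
\begin{equation}\label{eq:corner}
\norm{sq+\xi}_*\ge s+\max_{v\in F}\inp{\xi}{v}\ge s+\kappa|\xi|\qquad(s\ge0,\ \xi\in W).
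\end{equation}
Let $(e_j)$ be an orthonormal basis of $W$. The data are the points $q\pm\eps e_j$, with $\eps>0$ chosen at the end. Then $\gamma(v)=\inp{q}{v}-\eps\max_j|\inp{e_j}{v}|\le1$ on the unit ball. Equality requires $v\in F$ and $v\perp W$, that is, $v=u$. So $u$ is the unique max-margin direction, and $\ur=u$ by Proposition~\ref{prop:exist}.

\paragraph{The potential.}
Mollify $\norm{\cdot}_*$ to get a smooth convex $h$ with $|h-\norm{\cdot}_*|\le1$. It satisfies
\begin{equation}\label{eq:h}
\norm{\nabla h(\theta)}\le1,\qquad\inp{\nabla h(\theta)}{\theta}\ge h(\theta)-h(0)\ge\norm{\theta}_*-2 .
\end{equation}
Put $\xi_m=(-1)^m(4/\kappa)e_1$ and $D=4(\norm{\xi_1}_*+2)$. Let $\rho$ be smooth and convex, with $\rho=0$ on $(-\infty,0]$ and $\rho'=1$ on $[1,\infty)$. Define $\psi$ through
\[\psi^*(\theta)=\tfrac12|\theta|^2+\sum_{m\ge1}m!\,\rho\big(h(\theta-\xi_m)-mD\big).\]
The sum is locally finite, so $\psi^*$ is smooth and strongly convex. Hence $\psi$ is a smooth potential with positive definite Hessian. It does not depend on $\eps$, and $\nabla\psi(0)=0$.

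We have $w=\nabla\psi^*(\theta)=\theta+\sum_mc_m\nabla h(\theta-\xi_m)$, with coefficients $c_m\ge0$ depending on $\theta$. Since $|h(\theta-\xi_m)-\norm{\theta}_*|\le D/4-1$, these satisfy
\[c_m=m!\ \text{ if }\norm{\theta}_*\ge(m+\tfrac14)D,\qquad c_m=0\ \text{ if }\norm{\theta}_*\le(m-\tfrac14)D .\]
In particular $A=\sum_mc_m$ satisfies $|\theta|=o(A)$. By \eqref{eq:h}, $\norm{w}\le(1+o(1))A$ and $\inp{w}{\theta}\ge A(\norm{\theta}_*-O(1))$. So \eqref{eq:align} holds and $\norm{\cdot}$ is a horizon norm. Moreover, on the shell $\Sigma_m=\{(m+\frac14)D\le\norm{\theta}_*\le(m+\frac34)D\}$,
\begin{equation}\label{eq:shell}
w=m!\,\big(\nabla h(\theta-\xi_m)+o(1)\big)\qquad(m\to\infty).
\end{equation}

\paragraph{The trajectory.}
For both dynamics, $\theta_t=s_tq+\zeta_t$, where $s_t\uparrow\infty$, $\zeta_t\in W$ and
\begin{equation}\label{eq:slow}
|\zeta_{t'}-\zeta_t|\le\eps|s_{t'}-s_t|.
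\end{equation}
Suppose that $w_t/\norm{w_t}\to u$. Then $\nabla L(w_t)\to0$, so for each large $m$ there is a time $t_m$ with $\theta_{t_m}\in\Sigma_m$. Let $v_m=\nabla h(\theta_{t_m}-\xi_m)$. By \eqref{eq:h}, $\norm{v_m}\to1$, and then \eqref{eq:shell} gives $v_m\to u$. Put $\omega_m=\zeta_{t_m}-\xi_m\in W$. By \eqref{eq:h} and \eqref{eq:corner},
\[s_{t_m}+\inp{v_m}{\omega_m}\ge\inp{v_m}{s_{t_m}q+\omega_m}\ge s_{t_m}+\kappa|\omega_m|-2 .\]
Since $\inp{v_m}{\omega_m}=\inp{v_m-u}{\omega_m}=o(|\omega_m|)$, we get $|\omega_m|\le3/\kappa$ for large $m$. Consequently
\[|\zeta_{t_{m+1}}-\zeta_{t_m}|\ge2/\kappa,\qquad|\zeta_{t_m}|\le7/\kappa .\]
The second bound and the definition of the shells give $|s_{t_{m+1}}-s_{t_m}|\le C_0$, where $C_0=2D+2\max_{|\zeta|\le7/\kappa}\norm{\zeta}_*$ does not depend on $\eps$ or on the step size. For $\eps<2/(\kappa C_0)$, the first bound contradicts \eqref{eq:slow}. \qed

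\subsection{Proof of Theorem~\ref{thm:char}}

Assume (a). Theorem~\ref{thm:main} and Proposition~\ref{prop:exist} give convergence to the max-margin direction. This is the unique maximizer of a jointly continuous function over a fixed compact set, so it is continuous in the data. Thus (b) holds. Clearly (b) implies (c).

Assume (c) and write $U=U_1$. Since $\psi$ is even, $\theta_0=0$, and on the dataset $\{z\}$ we have $\theta_t=s_tz$. Given any positive sequence $\sigma_j\uparrow\infty$, take $\eta_t=1$, except that a step is shortened if it would pass the next $\sigma_j$. Then $s_t$ visits every $\sigma_j$, and the run is admissible because $|\ell'|\le1$. It follows that
\[\lim_{s\to\infty}\nabla\psi^*(sz)/|\nabla\psi^*(sz)|=U(z)\qquad(z\ne0).\]

Let $M$ be a limit as in (G2) for $f=\psi^*$. By evenness it is a nonzero seminorm. If $M(z)>0$, then (G1) and (G2) provide a subgradient $g$ of $M$ at $z$ that is a nonnegative multiple of $U(z)$. As $\inp{g}{z}=M(z)$, we obtain
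\begin{equation}\label{eq:U}
\inp{U(z)}{z}>0,\qquad\frac{M(z)}{\inp{U(z)}{z}}\,U(z)\in\partial M(z).
\end{equation}
Suppose $M(e)=0$ for some $e\ne0$. Then $M$ is invariant under translation by $e$. Choose a point of differentiability $z$ with $M(z)>0$. For all $\delta>0$ we have $\nabla M(e\pm\delta z)=\pm\nabla M(z)$, so $U(e\pm\delta z)=\pm U(z)$ by \eqref{eq:U}. This contradicts continuity of $U$ at $e$.

So $M$ is a norm, and $\nabla\log M(z)=U(z)/\inp{U(z)}{z}$ almost everywhere. The right side is continuous and does not depend on the subsequence. Since $\log M$ is locally Lipschitz on $\R^d\setminus\{0\}$, it is $C^1$ there and determined up to an additive constant. By (G3), $\psi^*$ has a horizon norm that is differentiable away from $0$. Its dual norm is strictly convex and, by Lemma~\ref{lem:align}, is a horizon norm of $\psi$. \qed

\section{Proofs for Section~\ref{sec:lex}}\label{app:lex}

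Here $\theta_{t+1}-\theta_t=g_t=\sum_ia_{t,i}z_i$, and we write $L_t=L(w_t)$. The logistic loss satisfies $|\ell'|\le\min\{1,\ell\}$, so
\begin{equation}\label{eq:logistic}
|g_t|\le C\min\{1,L_t\},\qquad L(w')\le e^{C|w'-w|}L(w).
\end{equation}
Each coordinate of $\nabla\psi^*$ has the form $s\mapsto\operatorname{sign}(s)|s|^{1/(p-1)}$. For $p\ge2$ this map is H\"older with exponent $1/(p-1)$. For $p<2$ its derivative is $|w[j]|^{2-p}/(p-1)$. Since $g_t$ is bounded, it follows that
\begin{equation}\label{eq:step}
|w_{t+1}-w_t|\le C(1+|w_t|)^\mu|g_t|^\alpha,
\end{equation}
where $\mu=\max\{0,2-p_m\}<1$ and $\alpha=\min\{1,1/(p_1-1)\}$.

Call $i$ \emph{active} at time $t$ if $\inp{z_i}{w_t}\le\log(t+3)+2\log\log(t+3)$. Since $|\ell'(s)|\le e^{-s}$,
\begin{equation}\label{eq:inactive}
\sum_t\ \sum_{i\text{ inactive at }t}a_{t,i}\le\sum_t\frac{\eta}{(t+3)\log^2(t+3)}<\infty .
\end{equation}

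\subsection{Bregman projections}

The first lemma is a nonlinear form of the bound on scaled projections in \citet{stewart}.

\begin{lemma}\label{lem:proj}
For each subspace $V$ there is a constant $C_V$ with the following property. Let $A$ be a translate of $V$, let $w\in\R^d$, and let $\hat w=\argmin_{x\in A}D_\psi(x,w)$. Then $|\hat w-w|\le C_V\operatorname{dist}(w,A)$. Moreover, for $y\in A$,
\begin{equation}\label{eq:var}
D_\psi(y,\hat w)=\max_{x\in A}\{\inp{\nabla\psi(w)}{x-y}+\psi(y)-\psi(x)\},
\end{equation}
and the maximum is attained at $\hat w$.
\end{lemma}

\begin{proof}
Optimality gives $\nabla\psi(\hat w)-\nabla\psi(w)\in V^\perp$. The expression in \eqref{eq:var} is a constant minus $D_\psi(x,w)$, and this orthogonality gives its value at $\hat w$.

Each coordinate of $\nabla\psi$ is a strictly increasing function of the same coordinate of its argument. So $\hat w-w$ has the same sign pattern $\sigma\in\{-,0,+\}^d$ as a vector of $V^\perp$. For each of the finitely many patterns that occur in $V^\perp$, fix $q^\sigma\in V^\perp$ with that pattern and with nonzero entries of modulus at least $1$. For every $x\in A$,
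\[|\hat w-w|\le\inp{q^\sigma}{\hat w-w}=\inp{q^\sigma}{x-w}\le|q^\sigma||x-w| .\qedhere\]
\end{proof}

We apply \eqref{eq:var} with $y$ in the relative interior of a polyhedron, so that each constraint is either constant on the affine hull or strictly satisfied at $y$. Interior comparison points play a similar role in the theory of sweeping processes \citep{marques}.

\subsection{Bounding the iterates and the loss}

Let $R_T=\max_{t\le T}|w_t|$ and $H_T=\max_{t\le T}L_t$.

\begin{lemma}\label{lem:bounded}
$R_T=O(\log T+H_T)$.
\end{lemma}

\begin{proof}
Otherwise there is a sequence $T\to\infty$ along which $R=R_T$ satisfies $\log T+H_T=o(R)$. All estimates below are along this sequence and uniform in $t\le T$. Let $\Omega$ be the set of subsequential limits of $w_t/R$ with $t=t(T)\le T$. It contains a unit vector. Define the cones
\[K_k=\{v:\gamma(v)\ge0,\ v^{(j)}=0\text{ for }j<k\}.\]
We show by induction that $\Omega\subseteq K_k$ for all $k\le m+1$. This is a contradiction, since $K_{m+1}=\{0\}$. As $\ell(s)\ge-s$, we have $\gamma(w_t)\ge-nH_T$, which proves the case $k=1$.

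Assume $\Omega\subseteq K_k$. Let $V=\operatorname{span}K_k$ and let $\hat w_t$ be the Bregman projection of $w_t$ onto $V$. Lemma~\ref{lem:proj} gives $\hat w_t=w_t+o(R)$. By \eqref{eq:step}, also $\hat w_{t+1}=w_t+o(R)$ for $t<T$. Choose $y_0$ in the relative interior of $K_k$. For each $i$, either $z_i\perp V$ or $\inp{z_i}{y_0}>0$. Fix $\eps>0$, and put $y=\eps Ry_0$ and $E_t=D_\psi(y,\hat w_t)$. Taking $x=\hat w_{t+1}$ in the formula \eqref{eq:var} for $E_t$ gives
\[E_{t+1}-E_t\le\sum_ia_{t,i}\inp{z_i}{\hat w_{t+1}-y}.\]
If $z_i\perp V$, the term vanishes. For any other active $i$, the inner product is at most $o(R)-\eps R\inp{z_i}{y_0}$, which is negative for large $T$. By \eqref{eq:inactive}, the inactive terms total $O(R)$ over all $t<T$. Also \eqref{eq:var} gives $E_0\le\psi^*(\theta_0)-\inp{\theta_0}{y}+\psi(y)$. Therefore
\[D_{\psi_k}(y,\hat w_t)\le E_t\le\psi(y)+O(R).\]
Divide by $R^{p_k}$. The earlier blocks of $y$ vanish and the later blocks have smaller exponents, so $D_{\psi_k}(\eps y_0,v)\le\psi_k(\eps y_0)$ for all $v\in\Omega$. Letting $\eps\to0$ gives $D_{\psi_k}(0,v)=0$, that is, $v^{(k)}=0$.
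\end{proof}

\begin{lemma}\label{lem:loss}
$|w_T|=O(\log T)$ and $\gamma(w_T)\ge\log T-O(\log\log T)$.
\end{lemma}

\begin{proof}
The loss need not decrease, so we use the suffix averages of \citet{shamir}. Put $e_t=|g_t||w_{t+1}-w_t|/\eta$. By convexity of $\psi^*$ and of $L$, for any $y$,
\begin{align*}
D_\psi(y,w_{t+1})-D_\psi(y,w_t)&=\psi^*(\theta_{t+1})-\psi^*(\theta_t)-\inp{g_t}{y}\\
&\le\inp{g_t}{w_{t+1}-y}\le\eta(L(y)-L_t+e_t).
\end{align*}
Fix $s\le t$. Let $e=\max_{s\le r\le t}e_r$, and let $A_r$ be the mean of $L_r,\dots,L_t$. Summing from $r$ to $t$ with $y=w_r$ gives $A_r\le L_r+e$ for $s\le r\le t$. Hence
\[(t-r)A_{r+1}=(t-r+1)A_r-L_r\le(t-r)A_r+e\qquad(s\le r<t).\]
Since $A_t=L_t$, iterating yields
\begin{equation}\label{eq:last}
L_t\le L_s+(2+\log(t+1))\max_{s\le r\le t}e_r .
\end{equation}

With $s=0$, this and \eqref{eq:step} give $H_T=O((1+R_T)^\mu\log T)$. Lemma~\ref{lem:bounded} and $\mu<1$ then give $R_T=O((\log T)^{1/(1-\mu)})$. Write $\tilde O$ for bounds up to a fixed power of $\log T$. By \eqref{eq:cone},
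\[\sum_{t<T}\sum_ia_{t,i}\le\inp{\theta_T-\theta_0}{w^*}=\tilde O(1).\]
So some $s<T$ has $\sum_ia_{s,i}=\tilde O(1/T)$. For large $T$ this forces $\gamma(w_s)\ge0$. Since $\ell\le2|\ell'|$ on $[0,\infty)$, we get $\delta:=L_s=\tilde O(1/T)$.

We claim that $L_t\le2\delta$ for $s\le t\le T$ when $T$ is large. Suppose this holds before time $t$. By \eqref{eq:logistic} and \eqref{eq:step}, $|w_t-w_{t-1}|=\tilde O(\delta^\alpha)=o(1)$, and so $L_t\le4\delta$. The same bounds give $e_r=\tilde O(\delta^{1+\alpha})$ for $s\le r\le t$. Now \eqref{eq:last} gives $L_t\le\delta+\tilde O(\delta^{1+\alpha})\le2\delta$. The constants do not depend on $t$, so the claim follows.

Thus $L_T=\tilde O(1/T)$, which is the margin bound. It also shows that $H_T$ is bounded, and Lemma~\ref{lem:bounded} gives $R_T=O(\log T)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lex}}

For $t\ge2$, put $\tau_t=\log t$ and $v_t=w_t/\tau_t$. By Lemma~\ref{lem:loss}, $v_t$ is bounded and its cluster points lie in $P_1$. By \eqref{eq:step}, $v_{t+1}-v_t\to0$. It suffices to show that if all cluster points lie in $P_k$, then they lie in $P_{k+1}$.

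Let $A$ be the affine hull of $P_k$, and let $\tau_t\hat v_t$ be the Bregman projection of $w_t$ onto $\tau_tA$. The sets $\tau_tA$ are translates of one subspace, so Lemma~\ref{lem:proj} gives $\hat v_t-v_t\to0$. Fix $y$ in the relative interior of $P_k$, and put $E_t=D_\psi(\tau_ty,\tau_t\hat v_t)/\tau_t$. The blocks before $k$ are constant on $A$, so \eqref{eq:var} reads
\[E_t=\max_{x\in A}\Big\{\inp{\theta_t}{x-y}+\sum_{j\ge k}\tau_t^{p_j-1}\big(\psi_j(y)-\psi_j(x)\big)\Big\},\]
with maximizer $\hat v_t$. Taking $x=\hat v_{t+1}$ gives
\[E_{t+1}-E_t\le\sum_ia_{t,i}\inp{z_i}{\hat v_{t+1}-y}+\sum_{j\ge k}\big(\tau_{t+1}^{p_j-1}-\tau_t^{p_j-1}\big)\big(\psi_j(y)-\psi_j(\hat v_{t+1})\big).\]
We sum this over $t<T$.

In the first sum, either $\inp{z_i}{\cdot}$ is constant on $A$ and the term vanishes, or $\inp{z_i}{y}>1$. In the second case an active $i$ has $\inp{z_i}{\hat v_{t+1}}\le1+o(1)$, so its term is eventually negative. The inactive terms are summable by \eqref{eq:inactive}. The first sum therefore contributes at most a constant.

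In the second sum, each $j>k$ contributes $O(\tau_T^{p_j-1})=o(\tau_T^{p_k-1})$. For $j=k$ we have $\psi_k(\hat v_{t+1})\ge\psi_k(\ulex)-o(1)$, because the cluster points lie in $P_k$ and $\ulex$ minimizes $\psi_k$ there. Altogether,
\[D_{\psi_k}(y,\hat v_T)\le\frac{E_T}{\tau_T^{p_k-1}}\le\psi_k(y)-\psi_k(\ulex)+o(1).\]
So every cluster point $v$ satisfies $D_{\psi_k}(y,v)\le\psi_k(y)-\psi_k(\ulex)$. Let $y\to\ulex$ within the relative interior of $P_k$. Then $D_{\psi_k}(\ulex,v)=0$, so $v$ and $\ulex$ agree on block $k$. Hence $v\in P_{k+1}$. \qed

\end{document}
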